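\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\dW}{d_{W_1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\title{Exponential Lipschitz constants for Bayesian beliefs with moving polyhedral support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
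\maketitle

\begin{abstract}
This paper studies how fast a probability distribution must move when it is supported on the solution set of a parametric linear program. We consider programs with $m$ variables, bounded feasible sets and constraint matrix of norm at most one, whose solution set is $H$-Lipschitz in the right-hand side, all for the maximum norm. For $H\geq3$, we show that the worst-case Wasserstein-1 Lipschitz constant of the uniform distribution on the solution set, known in bilevel programming as the neutral belief, lies between $((H-1)/4)^m$ and $(4(H+1))^m$. We then show that the exponential growth is forced by Bayes' formula. For $m\geq2$ and $H\geq32$, the neutral belief has the smallest worst-case constant among all rules that assign a distribution to every polytope, are compatible with conditioning, and are Lipschitz for each fixed matrix. The lower bound already holds for expected values of linear costs. Without compatibility with conditioning, the constant $m^{3/2}H$ is attainable.
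\end{abstract}

\section{Introduction}\label{sec:intro}

In a bilevel program, a leader chooses $x$ and a follower answers with a point of a set $S(x)\subset\R^m$ of optimal responses. If the leader does not know which point will be chosen, she may describe the response by a probability measure $\beta_x$ on $S(x)$, called a \emph{belief}, and solve
\begin{equation}\label{eq:leader}
\min_{x\in X}\ \phi(x):=\E_{\beta_x}[\theta(x,\cdot)],
\end{equation}
where $\theta$ is her cost. The model goes back to Mallozzi and Morgan \cite{MM}, and was developed as the Bayesian approach in \cite{SS,MSS}. Its basic instance is the \emph{neutral belief}, the uniform distribution on $S(x)$.

Suppose that the follower solves a bounded linear program whose right-hand side is affine in $x$. Salas and Svensson \cite{SS} proved that the neutral belief is then weakly continuous, although the dimension of $S(x)$ may jump. Cotrina, Flores, Salas and Svensson \cite[Theorem 5.4]{CFSS} strengthened the statement to Lipschitz continuity in the Wasserstein-1 distance. They give no constant for this case, and they leave the computation of Lipschitz constants open.

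For the map $S$ itself, such constants are well understood \cite{Hoffman,MS,Li}. Let $H$ be the Lipschitz constant of the solution set as a function of the whole right-hand side. The estimate of \cite[Theorem 4.1]{CFSS} for full-dimensional supports is linear in $\Lip(S)$, but degenerates with the volume of $S(x)$. One could hope that for linear programs the volume can be removed, leaving $H$ times a moderate function of $m$. Failing that, one could hope to get such an estimate from a better prior. We show that both are impossible, and we determine the correct order of growth. With maximum norms and constraint matrices of norm at most one, our results are the following.

\begin{enumerate}
\item[(I)] For $H\geq3$, the worst-case Lipschitz constant of the neutral belief lies between $((H-1)/4)^m$ and $(4(H+1))^m$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The upper bound does not involve the number of constraints or the size of the sets.
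\item[(II)] Let $m\geq2$. Consider any rule that assigns a distribution to every polytope of $\R^m$, obeys Bayes' formula when the polytope shrinks, and is Lipschitz for each fixed constraint matrix. Then either its constants are unbounded over the programs with $H\leq32$, or its constant is at least that of the neutral belief \emph{on every program} (Theorem~\ref{thm:universal}).
\end{enumerate}

Thus the neutral belief is minimax optimal among these rules for every $H\geq32$. The competitors in (II) need not have a density or full support, and may be deterministic. The examples behind (I) are quite tame. For
\[
S(x)=\{y\geq0:\ y_1\leq x_1,\ \ 4y_{j-1}+y_j\leq x_j\ \ (2\leq j\leq m)\},\qquad x\in[0,1]^m,
\]
and $\theta(x,y)=y_m$, the map $S$ is $1$-Lipschitz, the optimistic value is $0$ and the pessimistic value is $x_m$. Yet $\Lip(\phi)\geq2^{m-2}$ for every belief with a positive continuous density (Corollary~\ref{cor:density}).

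Our upper bound is proved independently of \cite{CFSS}. This matters because the proof of \cite[Theorem 5.4]{CFSS} uses the last assertion of \cite[Theorem 4.7]{CFSS}, which fails as stated (Example~\ref{ex:calm}). Corollary~\ref{cor:linear} confirms the statement of \cite[Theorem 5.4]{CFSS}, with an explicit constant.

We are not aware of earlier bounds of type (I) or (II), but several ingredients have a history. The conditioning axiom is that of R\'enyi \cite{Renyi} and Luce \cite{Luce}. Cerreia-Vioglio et al.\ \cite{Canon} decompose the choice rules satisfying it into optimization followed by random tie-breaking. A qualitative conflict between continuity and a different consistency axiom, path independence, is due to Kalai and Megiddo \cite{KalaiMegiddo} (see also \cite{AES}). The polytopes displayed above are weighted chain polytopes \cite{Stanley}, deformed in the manner of Klee and Minty \cite{KM}. Lemma~\ref{lem:corner} exploits the known fact that basic solutions can be arbitrarily more sensitive than feasible sets (see \cite{PVZ}). For the upper bound we borrow the nucleolus and its balancedness property from cooperative game theory \cite{Schmeidler,Kohlberg}, and we use an estimate that resembles the subspace concentration inequality of Henk and Linke \cite{HL}. The proof of (II) takes repeated blow-ups, as in the theory of tangent measures \cite{Preiss}.

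Section~\ref{sec:pre} fixes the notation and defines the constants under study. Section~\ref{sec:rules} contains the technical results on polytopes and blow-ups. The main theorems are proved in Section~\ref{sec:main} and applied to bilevel programming in Section~\ref{sec:bilevel}. Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries and problem formulation}\label{sec:pre}

\subsection{General notation}

Unless otherwise stated, $\|\cdot\|$ is the maximum norm, or the operator norm that it induces. The Hausdorff distance $d_H$ and the Wasserstein-1 distance
\[
\dW(\mu,\nu):=\sup\{\E_\mu[f]-\E_\nu[f]:\ \Lip(f)\leq1\}
\]
refer to this norm. For a compact set $P$, the space $\mathcal P(P)$ of Borel probability measures on $P$ is compact for $\dW$, which metrizes weak convergence. We write $e_j$ for the coordinate vectors, $\one$ for the vector of ones, and $b\vee b'$, $b\wedge b'$ for the componentwise maximum and minimum. Polytopes are nonempty and may have any dimension.

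A matrix $B\in\R^{p\times m}$ with rows $a_1,\dots,a_p$ is \emph{admissible} if $\|B\|\leq1$ and $\{y:By\leq0\}=\{0\}$. The first condition says that $\|a_i\|_1\leq1$ for all $i$, and is only a normalization. Given such a matrix and $c\in\R^m$, we put
\[
P_B(b):=\{y:By\leq b\},\qquad S_{B,c}(b):=\argmin\{c^\top y:\ y\in P_B(b)\}.
\]
Both maps are considered on their domain, the convex cone $\{b:P_B(b)\neq\emptyset\}$. The number
\[
H(B,c):=\Lip_{d_H}(S_{B,c})
\]
is finite \cite{MS}. When $c=0$ we omit it from the notation. Thus $H(B)=\Lip_{d_H}(P_B)$ is the Hoffman constant of $B$.

\subsection{Problem formulation}

A \emph{rule} on $\R^m$ is a map $\beta$ that assigns to each polytope $P\subset\R^m$ a measure $\beta_P\in\mathcal P(P)$. It induces the belief $x\mapsto\beta_{S(x)}$ over any polytope-valued map $S$. We call the rule \emph{Bayesian} if, for all polytopes $Q\subset P$,
\begin{equation}\label{eq:bayes}
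\beta_P(Q)>0\quad\Longrightarrow\quad\beta_Q=\beta_P(\,\cdot\mid Q).
\end{equation}
The \emph{neutral rule} $\iota$ assigns to $P$ the Lebesgue measure of its affine hull, restricted to $P$ and normalized. It is Bayesian. So are its reweighting by a positive continuous prior density, the Dirac mass at the point of least Euclidean norm, and the uniform measure on the face that maximizes a fixed linear form.

Let $L_\beta(B,c)\in[0,\infty]$ be the Lipschitz constant of $b\mapsto\beta_{S_{B,c}(b)}$ for $\dW$. Let $\bar L_\beta(B,c)\leq L_\beta(B,c)$ be the Lipschitz constant of the barycenter of this measure, that is, the largest Lipschitz constant of the expected value of a coordinate $y_j$. We call the rule \emph{Lipschitz} if $L_\beta(B)<\infty$ for every admissible $B$. No uniformity in $B$ is required. Our goal is to estimate
\[
\Lambda_\beta(m,H):=\sup L_\beta(B,c),\qquad \bar\Lambda_\beta(m,H):=\sup\bar L_\beta(B,c),
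\]
where the suprema run over all admissible $B$ with $m$ columns and all $c$ such that $H(B,c)\leq H$.

\begin{remark}\label{rem:steiner}
The Steiner point $s(P)\in P$ is $m$-Lipschitz in $P$ for the Euclidean norm \cite[Theorem 9.4.1]{AF}. Hence the rule $\beta_P=\delta_{s(P)}$ satisfies $\Lambda_\beta(m,H)\leq m^{3/2}H$, and an exponential lower bound requires an axiom such as \eqref{eq:bayes}.
\end{remark}

The next lemma lets us recover lower-dimensional polytopes from full-dimensional ones.

\begin{lemma}\label{lem:thick}
If $P_B(b)$ is a polytope, then $\iota_{P_B(b+\varepsilon\one)}\to\iota_{P_B(b)}$ in $\dW$ as $\varepsilon\downarrow0$.
\end{lemma}

\begin{proof}
After a translation, $0$ lies in the relative interior of $P_B(b)$. Let $V$ be the span of $P_B(b)$, let $W$ be a complement of $V$, and let $J:=\{i:b_i=0\}$. The tangent cone at $0$ is $\{y:a_i^\top y\leq0\ \forall i\in J\}=V$. So these $a_i$ vanish on $V$, and $Q:=\{w\in W:a_i^\top w\leq1\ \forall i\in J\}$ is a bounded neighborhood of $0$ in $W$. For $(v,w)\in V\times W$, we have $v+\varepsilon w\in P_B(b+\varepsilon\one)$ if and only if
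\[
w\in Q\qquad\text{and}\qquad a_i^\top v\leq b_i+\varepsilon(1-a_i^\top w)\quad\forall i\notin J.
\]
For $\varepsilon\leq1$ these sets of pairs are uniformly bounded, and their indicators converge almost everywhere to that of $P_B(b)\times Q$. The result follows by dominated convergence.
\end{proof}

We close the section by explaining why we do not use \cite[Theorem 4.7]{CFSS}. That theorem assumes that, for some $L$ and near each $\bar x$, one has $T_0+R_0\subset S\subset T_1+R_1$ for $L$-Lipschitz maps with convex compact values. Here $T_j$ has constant dimension, $T_j(\bar x)=S(\bar x)$, $R_j(\bar x)=\{0\}$, and $R_j(x)$ is orthogonal to $T_j(x)$ and parallel to $S(x)$. The ratio $h$ of the outer to the inner volume, with $h(\bar x)=1$, must also be $L$-Lipschitz. The conclusions are that the neutral belief is calm, and that it is Lipschitz when $X$ is compact and quasiconvex. The second conclusion can fail.

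\begin{example}\label{ex:calm}
On $X=[0,1/2]$, let $\eta(x):=x\sin(1/x)$, with $\eta(0):=0$, and
\[
S(x):=\conv\{(0,0),\,(1,0),\,(0,x),\,(1,x+x\eta(x))\}.
\]
The vertices are $3$-Lipschitz, and so is $S$, also for the Euclidean norm used in \cite{CFSS}. At $\bar x>0$ the hypotheses hold with $T_j=S$, $R_j=\{0\}$ and $h=1$. At $\bar x=0$ they hold with
\[
T_j=[0,1]\times\{0\},\quad R_0(x)=\{0\}\times[0,x-x^2],\quad R_1(x)=\{0\}\times[0,x+x^2],
\]
for which $h(x)=(1+x)/(1-x)$. Thus $L=8$ works at every point. However,
\[
\E_{\iota_{S(x)}}[y_1]=\frac{3+2\eta(x)}{6+3\eta(x)}
\]
has derivative $\eta'(x)/(3(2+\eta(x))^2)$, which is unbounded near $0$.\hfill$\Diamond$
\end{example}

\section{Some properties of rules on the space of polytopes}\label{sec:rules}

\subsection{Packing systems}

All our lower bounds come from packing constraints, whose Hoffman constants do not grow with the dimension.

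\begin{lemma}\label{lem:packing}
Let $B$ be an admissible matrix formed by the rows $-e_1,\dots,-e_m$ and by nonnegative rows whose nonzero entries are at least $\sigma\in(0,1]$. Then $H(B)\leq2/\sigma-1$.
\end{lemma}

\begin{proof}
Put $H:=2/\sigma-1\geq1$. Take $b,b'$ in the domain, $\varepsilon:=\|b-b'\|$ and $y\in P_B(b)$. Let $l'$ be the vector of lower bounds that the rows $-e_j$ impose in $P_B(b')$. Since the other rows are nonnegative and $P_B(b')\neq\emptyset$, we have $l'\in P_B(b')$. Define $y'_j:=\max\{l'_j,\,y_j-H\varepsilon\}$. Then $y_j-H\varepsilon\leq y'_j\leq y_j+\varepsilon$, so it suffices to check that $y'\in P_B(b')$.

Let $a_i$ be a nonnegative row. If $y'=l'$ on its support, then $a_i^\top y'\leq b'_i$. Otherwise $y'_j=y_j-H\varepsilon$ for some $j$ in its support, and
\[
a_i^\top y'\leq a_i^\top y+\varepsilon-\sigma(H+1)\varepsilon\leq b_i-\varepsilon\leq b_i'.\qedhere
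\]
\end{proof}

We say that a rule $\gamma$ is \emph{extremal} if there is $q\neq0$ such that, for every full-dimensional polytope $P$, the measure $\gamma_P$ is concentrated on the maximizers of $q^\top y$ over $P$.

\begin{lemma}\label{lem:corner}
If $m\geq2$ and $\gamma$ is extremal, then $\bar\Lambda_\gamma(m,32)=\infty$.
\end{lemma}

\begin{proof}
Sign changes of coordinates are isometries, so we may assume $q\geq0$ and $\|q\|_1=1$. Put $w_j:=(y_j-y_1)/2$ and define $z=Ty$ by
\[
z_1:=\tfrac12(q^\top y+w_2),\qquad z_2:=\tfrac12(q^\top y-w_2),\qquad z_j:=w_j\quad(j\geq3).
\]
Then $\|T\|\leq1$. We have $q^\top y=z_1+z_2$, $w_1=0$ and $w_2=z_1-z_2$, so $|w_j-w_l|\leq3\|z\|$ for all $j,l$. The identity $y_j=q^\top y+2\sum_lq_l(w_j-w_l)$ now shows that $T$ is invertible and $\|T^{-1}\|\leq8$.

For $0<\eta\leq1/10$ and $0\leq t\leq\eta$, consider the full-dimensional polytope given by $z\geq0$, $z_j\leq1$ for $j\geq3$, and
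\[
(\tfrac12+\eta)z_1+(\tfrac12-\eta)z_2\leq1+t,\qquad(\tfrac12-\eta)z_1+(\tfrac12+\eta)z_2\leq1-t.
\]
Its matrix $B_\eta$ satisfies $H(B_\eta)\leq4$, by Lemma~\ref{lem:packing} with $\sigma=2/5$. In the variables $y$ the matrix is $B_\eta T$, which is admissible and has $H(B_\eta T)\leq32$. The maximum of $z_1+z_2$ is $2$, and it is attained exactly where both displayed constraints are active. There $z_1=1+t/(2\eta)$. Since $z_1$ is a linear form in $y$ of norm at most one, $\bar L_\gamma(B_\eta T)\geq1/(2\eta)$. Let $\eta\downarrow0$.
\end{proof}

\subsection{Blow-ups of Bayesian rules}

Throughout this subsection, $m\geq2$ and $\beta$ is a Lipschitz Bayesian rule. We give the set $\prod_P\mathcal P(P)$ of all rules the product topology, which is compact. A map $\psi(y)=z+\varepsilon y$, with $z\in\R^m$ and $\varepsilon>0$, acts continuously on rules: $(\gamma^\psi)_P$ is the image of $\gamma_{\psi(P)}$ under $\psi^{-1}$. A set of rules is \emph{invariant} if it is stable under all these maps. We denote by $\Orb(\beta)$ the closure of the set of all $\beta^\psi$. It is compact and invariant.

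\begin{lemma}\label{lem:orbit}
Every $\gamma\in\Orb(\beta)$ is a Lipschitz Bayesian rule. Moreover, $L_\gamma(B,c)\leq L_\beta(B,c)$ and $\bar L_\gamma(B,c)\leq\bar L_\beta(B,c)$ for every admissible $B$ and every $c$.
\end{lemma}

\begin{proof}
Since $\psi(S_{B,c}(b))=S_{B,c}(Bz+\varepsilon b)$, the rules $\beta^\psi$ and $\beta$ have the same constants. Lipschitz inequalities pass to pointwise limits, so only \eqref{eq:bayes} remains to be checked. It clearly holds for each $\beta^\psi$.

Let $Q=P_B(b)\subset P$ satisfy $\gamma_P(Q)>0$, and put $Q_t:=P\cap P_B(b+t\one)$ for $t>0$. The boundary of $Q_t$ in the metric space $P$ is contained in $\{y:\max_i(a_i^\top y-b_i)=t\}$. It is therefore $\gamma_P$-null for all but countably many $t$. For such $t$, conditioning on $Q_t$ is weakly continuous at $\gamma_P$, whence $\gamma_{Q_t}=\gamma_P(\,\cdot\mid Q_t)$. As $t\downarrow0$, the right-hand side tends to $\gamma_P(\,\cdot\mid Q)$. The left-hand side tends to $\gamma_Q$, because $\gamma$ is Lipschitz and the polytopes $Q_t$, $t\geq0$, are described by a common matrix.
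\end{proof}

Let $\gamma$ be a rule and $v\neq0$. We call the direction $v$ \emph{neutral}, \emph{increasing} or \emph{decreasing} for $\gamma$ if, for all segments $I=[y,y+tv]$ with $y\in\R^m$ and $t>0$, the measure $\gamma_I$ equals $\iota_I$, $\delta_{y+tv}$ or $\delta_y$, respectively. In any of these cases we call $v$ \emph{regular}.

\begin{lemma}\label{lem:regular}
There is $\gamma\in\Orb(\beta)$ for which every direction is regular.
\end{lemma}

\begin{proof}
For each $v$, the rules for which $v$ is regular form a closed invariant set. We show that this set meets every nonempty closed invariant set $\mathcal K\subset\Orb(\beta)$. By induction, any finitely many directions are then regular for a common rule of $\Orb(\beta)$, and compactness gives the lemma.

Fix $\gamma\in\mathcal K$ and a complement $W$ of $\R v$. For $w\in W$ and $s\leq t$, regard the measure that $\gamma$ assigns to $w+[s,t]v$ as a measure $\mu_{w,s,t}$ on $[s,t]$, and let $M(w,s,t)$ be its mean. These segments are described by one matrix, with right-hand side linear in $(w,s,t)$. So $M$ is Lipschitz, and it is differentiable almost everywhere by Rademacher's theorem.

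If $\partial_tM\leq0$ almost everywhere, then $M(w,s,t)\leq M(w,s,s)=s$ everywhere, and $v$ is decreasing for $\gamma$. Otherwise, $M$ is differentiable at a point $(w_0,s_0,t_0)$ where $s_0<t_0$ and $\kappa:=\partial_tM>0$. Replacing $\gamma$ by a translate, we assume $w_0=0$ and $t_0=0$. Put $g:=-M(0,s_0,0)\geq0$. Fix arbitrary $w\in W$ and $s<t$, and define, for $r<t$ and small $\varepsilon>0$,
\[
\mu_\varepsilon:=\mu_{\varepsilon w,s_0,\varepsilon t},\qquad\omega_\varepsilon(r):=\mu_\varepsilon\big((\varepsilon r,\varepsilon t]\big).
\]
Let $\nu_\varepsilon\in\mathcal P([s,t])$ be the image of $\mu_{\varepsilon w,\varepsilon s,\varepsilon t}$ under division by $\varepsilon$. By \eqref{eq:bayes}, it is obtained by conditioning $\mu_\varepsilon$ on $[\varepsilon s,\varepsilon t]$ and rescaling, provided that this interval has positive mass.

\emph{Case $g=0$.} The nonnegative function $(w,s,t)\mapsto t-M(w,s,t)$ vanishes at $(0,s_0,0)$, so its derivative vanishes there. Hence $\varepsilon t-M(\varepsilon w,s_0,\varepsilon t)=o(\varepsilon)$. Markov's inequality gives $\omega_\varepsilon(r)\to1$ for every $r<t$, and thus $\nu_\varepsilon\to\delta_t$.

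\emph{Case $g>0$.} The mean of $\mu_\varepsilon$ tends to $-g<0$, so $\omega_\varepsilon(r)<1$ for small $\varepsilon$. Applying \eqref{eq:bayes} to the subinterval $[s_0,\varepsilon r]$, we obtain
\[
M(\varepsilon w,s_0,\varepsilon t)=(1-\omega_\varepsilon(r))\,M(\varepsilon w,s_0,\varepsilon r)+\omega_\varepsilon(r)\,O(\varepsilon).
\]
By differentiability, this reads $\kappa(t-r)\varepsilon+o(\varepsilon)=\omega_\varepsilon(r)(g+O(\varepsilon))$. So $\omega_\varepsilon(r)/\varepsilon\to\kappa(t-r)/g$ for every $r<t$. By monotonicity in $r$, also $\mu_\varepsilon([\varepsilon s,\varepsilon t])/\varepsilon\to\kappa(t-s)/g>0$. Therefore $\nu_\varepsilon$ tends to the uniform measure on $[s,t]$.

Which case occurs does not depend on $(w,s,t)$. Consider the rules $\gamma^\psi$ with $\psi(y)=\varepsilon y$, and take a cluster point as $\varepsilon\downarrow0$. It belongs to $\mathcal K$, and $v$ is increasing for it in the first case and neutral in the second.
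\end{proof}

To pass from segments to polytopes, we extend Bayes' formula to chords, which usually have measure zero.

\begin{lemma}\label{lem:chords}
If $\gamma$ is a Lipschitz Bayesian rule, $P$ is a polytope and $v\neq0$, then
\[
\gamma_P=\int_P\gamma_{P\cap(y+\R v)}\,d\gamma_P(y).
\]
\end{lemma}

\begin{proof}
Let $\pi:\R^m\to\R^{m-1}$ be linear with kernel $\R v$. On the nonempty polytopes $\{y\in P:l\leq\pi y\leq u\}$, the rule $\gamma$ is $C$-Lipschitz in $(l,u)$ for some $C$. The chords correspond to $l=u$, so the integrand is continuous. Choose a cubical grid of mesh $\delta$ in $\R^{m-1}$ whose hyperplanes have $\gamma_P$-null preimages. It cuts $P$ into finitely many polytopes $P_\alpha$ with null overlaps, and \eqref{eq:bayes} gives $\gamma_P=\sum_\alpha\gamma_P(P_\alpha)\gamma_{P_\alpha}$. For $y\in P_\alpha$ we have $\dW(\gamma_{P_\alpha},\gamma_{P\cap(y+\R v)})\leq C\delta$. The two sides of the identity are thus within $C\delta$ of each other, for every $\delta>0$.
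\end{proof}

\begin{proposition}\label{prop:dichotomy}
The set $\Orb(\beta)$ contains the neutral rule or an extremal rule.
\end{proposition}

\begin{proof}
Let $\gamma$ be given by Lemma~\ref{lem:regular}. By Lemma~\ref{lem:orbit}, it is Lipschitz and Bayesian.

Suppose first that some basis $v_1,\dots,v_m$ consists of neutral directions. Let $P$ be a full-dimensional parallelepiped with edges parallel to these vectors. By Lemma~\ref{lem:chords}, $\gamma_P$ is unchanged when one coordinate in this basis is replaced by an independent uniform one. Replacing all coordinates in turn shows that $\gamma_P=\iota_P$. Every full-dimensional polytope $Q$ lies in such a parallelepiped, so $\gamma_Q=\iota_Q$ by \eqref{eq:bayes}. Since $\gamma$ is Lipschitz, Lemma~\ref{lem:thick} gives $\gamma=\iota$.

Suppose now that all neutral directions lie in a linear hyperplane $N$. For every $v\notin N$, one of $v$ and $-v$ is then increasing. If $v$ is increasing and $P$ is full-dimensional, Lemma~\ref{lem:chords} shows that the relatively open set $\{y\in P:y+v\in\inte P\}$ is $\gamma_P$-null. In other words,
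\begin{equation}\label{eq:blocked}
y+v\notin\inte P\qquad\text{for all }y\in\supp\gamma_P\text{ and all increasing }v.
\end{equation}
Take polytopes $P_n$ lying between the centered Euclidean balls of radii $1-1/n$ and $1$, points $y_n\in\supp\gamma_{P_n}$, and a cluster point $q$ of $(y_n)$. Then $\|q\|_2\leq1$, while \eqref{eq:blocked} yields $\|q+tv\|_2\geq1$ for all $t>0$ and all increasing $v$. Hence $\|q\|_2=1$ and $q^\top v\geq0$ for all increasing $v$. Consequently, every $v\notin N$ with $q^\top v>0$ is increasing.

Finally, let $P$ be full-dimensional and let $y\in P$ not maximize $q^\top y$ over $P$. The set $\{v:y+v\in\inte P,\ q^\top v>0\}$ is open and nonempty, so it contains a vector outside $N$. By \eqref{eq:blocked}, $y\notin\supp\gamma_P$. Thus $\gamma$ is extremal.
\end{proof}

\section{Lipschitz constants of Bayesian beliefs}\label{sec:main}

We first bound the constant of the neutral rule from below, then from above, and finally compare it with that of an arbitrary Bayesian rule.

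\subsection{The lower bound for the neutral belief}

For $K\geq1$ and $x\in\R^m_+$, define
\[
C_m(x):=\{y\geq0:\ y_1\leq x_1,\ \ Ky_{j-1}+y_j\leq x_j\ \ (2\leq j\leq m)\},
\]
and let $\phi_m(x)$ be the mean of $y_m$ under $\iota_{C_m(x)}$. After a change in $x_1$, feasibility can be restored by moving $y_1$ alone. The means, in contrast, transmit the change along the whole chain.

\begin{lemma}\label{lem:chain}
The number $\frac12(-K/2)^{m-1}$ belongs to the closure of
\[
\{\phi_m(2,u)-\phi_m(1,u):\ u\in(0,\infty)^{m-1}\}.
\]
\end{lemma}

\begin{proof}
For $m=1$ we have $\phi_1(x)=x/2$. Let $m\geq2$, fix $x\in(0,\infty)^{m-1}$ and let $t>Kx_{m-1}$. Then $C_m(x,t)$ projects onto $C_{m-1}(x)$, with fibers $[0,t-Ky_{m-1}]$. Taking expectations under $\iota_{C_{m-1}(x)}$, we get
\[
\phi_m(x,t)=\frac t2-\frac K2\cdot\frac{\E[y_{m-1}(1-Ky_{m-1}/t)]}{\E[1-Ky_{m-1}/t]}=\frac t2-\frac K2\,\phi_{m-1}(x)+o(1)
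\]
as $t\to\infty$. When we subtract these expansions at two points $x=(2,u')$ and $x=(1,u')$, the term $t/2$ cancels. The lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $m\geq1$ and $H\geq3$,
\[
\Lambda_\iota(m,H)\geq\bar\Lambda_\iota(m,H)\geq\Big(\frac{H-1}4\Big)^m.
\]
\end{theorem}

\begin{proof}
Let $K:=(H-1)/2$, and let $B$ have the rows $-e_j$ and $(Ke_{j-1}+e_j)/(K+1)$ for $1\leq j\leq m$, where $e_0:=0$. This matrix is admissible, and Lemma~\ref{lem:packing} gives $H(B)\leq2K+1=H$. The right-hand sides that describe $C_m(2,u)$ and $C_m(1,u)$ are at distance $1/(K+1)$. By Lemma~\ref{lem:chain},
\[
\bar L_\iota(B)\geq\frac{K+1}2\Big(\frac K2\Big)^{m-1}\geq\Big(\frac K2\Big)^m.\qedhere
\]
\end{proof}

\subsection{The upper bound for the neutral belief}

We begin with feasible sets. The idea is to slice the polytope parallel to a subspace $V$ such that the quotient by $V$ is thin. Each slice moves at a speed controlled by induction. Mass may pass between slices at a high rate, but it only has a short distance to travel. Since the induction passes to subspaces, we allow an arbitrary norm on the variables. Right-hand sides keep the maximum norm.

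\begin{proposition}\label{prop:upper}
Let $E$ be a normed space of dimension $m\geq0$, and let $B=(a_1,\dots,a_p):E\to\R^p$ be linear with $\|B\|\leq1$. Assume that $P(b):=\{y\in E:By\leq b\}$ satisfies $P(0)=\{0\}$ and is $H$-Lipschitz on its domain. Then $b\mapsto\iota_{P(b)}$ is Lipschitz for $\dW$ on that domain, with constant at most $(4(H+1))^m-1$.
\end{proposition}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\geq1$ and $L:=(4(H+1))^m-1$.

\emph{Step 1: reduction to a pointwise estimate.} On the open convex set $\Omega:=\{b:By<b\text{ for some }y\}$, the function $G(b):=\log\vol P(b)$ is finite, and it is concave by the Brunn--Minkowski inequality. So it is locally Lipschitz and differentiable almost everywhere. For nearby $b,b'\in\Omega$, the measures $\iota_{P(b)}$ and $\iota_{P(b')}$ have common mass at least $\vol P(b\wedge b')/\vol P(b\vee b')$. Hence there are random points $Y,Y'$ with these laws such that
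\begin{equation}\label{eq:coupling}
\mathbb P(Y\neq Y')\leq G(b\vee b')-G(b\wedge b').
\end{equation}
In particular, $b\mapsto\iota_{P(b)}$ is locally Lipschitz on $\Omega$. We will prove that
\begin{equation}\label{eq:calm}
\limsup_{b'\to b}\frac{\dW(\iota_{P(b)},\iota_{P(b')})}{\|b-b'\|}\leq L
\end{equation}
at every $b\in\Omega$ where $G$ is differentiable. This suffices. Indeed, for each $1$-Lipschitz $f$, the locally Lipschitz function $b\mapsto\E_{\iota_{P(b)}}[f]$ then has derivative of norm at most $L$ almost everywhere, so it is $L$-Lipschitz on $\Omega$. Lemma~\ref{lem:thick} extends the estimate to the whole domain.

Fix such a point $b$, and put $\rho:=\nabla G(b)\geq0$ and $R:=\sum_i\rho_i$.

\emph{Step 2: choice of the origin.} For $y\in P(b)$, sort the slacks $b_i-a_i(y)$ in nondecreasing order. By compactness, some $y_0$ maximizes the sorted vector lexicographically; this is the nucleolus of the system. Subtracting $By_0$ from all right-hand sides changes neither $\rho$ nor \eqref{eq:calm}. We may therefore assume $y_0=0$, and then $b>0$. We claim that, for every $t$,
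\[
U(t):=\cone\{a_i:b_i\leq t\}\quad\text{is a linear subspace of }E^*,
\]
where $\cone\emptyset=\{0\}$. If not, Farkas' lemma gives $u$ such that $a_i(u)\leq0$ whenever $b_i\leq t$, with at least one strict inequality. A small step along $u$ does not decrease these slacks, increases one of them, and keeps them below all the other slacks. This contradicts the choice of $y_0$.

Let $\tau_1<\dots<\tau_r$ be the values at which $U(t)$ jumps. Put $U_0:=\{0\}$, $U_k:=U(\tau_k)$ and $d_k:=\dim U_k$, and let $V_k\subset E$ be the annihilator of $U_k$. Since $P(0)=\{0\}$, we have $1\leq d_1<\dots<d_r=m$. Note also that
\begin{equation}\label{eq:slack}
a_i\notin U_{k-1}\quad\Longrightarrow\quad b_i\geq\tau_k.
\end{equation}

\emph{Step 3: slices.} Fix $k\geq1$, and let $J:=\{i:b_i\leq\tau_k\}$, so that $V_k=\{y:a_i(y)\leq0\ \forall i\in J\}$. For $w\in\R^p$, let $w^\circ$ be obtained by replacing the entries indexed by $J$ with zeros. If $P(w)\cap V_k\neq\emptyset$, then $w_i\geq0$ for $i\in J$, and so
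\[
P(w)\cap V_k=P(w^\circ).
\]
This has two consequences. First, the restriction of $B$ to $V_k$ satisfies the hypotheses of the proposition with the same $H$. By induction, $w\mapsto\iota_{P(w)\cap V_k}$ is $L_k$-Lipschitz on its domain, where
\[
1+L_k:=(4(H+1))^{m-d_k}.
\]
Second, $0\in P(b^\circ)\subset V_k$ and $\|b-b^\circ\|\leq\tau_k$, so that
\begin{equation}\label{eq:thin}
d(y,V_k)\leq H\tau_k\qquad\forall y\in P(b).
\end{equation}

\emph{Step 4: choice of the level.} We show that some $k\in\{1,\dots,r\}$ satisfies
\begin{equation}\label{eq:level}
2\tau_kR\leq4^{d_k}(H+1)^{d_k-1}.
\end{equation}
Put $R_k:=\sum_{a_i\notin U_k}\rho_i$. Then $R_r=0$. Also $R_0=R$, because $\rho_i=0$ when $a_i=0$. The identity $G(tb)=G(b)+m\log t$ gives
\begin{equation}\label{eq:euler}
\sum_i\rho_ib_i=m.
\end{equation}
Fix $k\geq1$. For $t>0$, let $b^t_i:=b_i$ if $a_i\in U_k$, and $b^t_i:=b_i+t(b_i+H\tau_k)$ otherwise. By \eqref{eq:thin}, every coset of $V_k$ that meets $P(b)$ contains a point $z$ with $\|z\|\leq H\tau_k$. If $y\in P(b)$ lies in that coset, then $y+t(y-z)$ lies in the same coset and in $P(b^t)$. Fubini's theorem yields $\vol P(b^t)\geq(1+t)^{m-d_k}\vol P(b)$. Differentiating at $t=0$, we get
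\[
\sum_{a_i\notin U_k}\rho_i(b_i+H\tau_k)\geq m-d_k.
\]
Together with \eqref{eq:slack} and \eqref{eq:euler}, this gives
\[
\tau_k(R_{k-1}-R_k)\leq\sum_{a_i\in U_k}\rho_ib_i\leq d_k+H\tau_kR_k.
\]
Thus $R_{k-1}\leq d_k/\tau_k+(H+1)R_k$. Iterating, and using $k\leq d_k$, we find
\[
R\leq\sum_{k=1}^r\frac{d_k(H+1)^{d_k-1}}{\tau_k}.
\]
If \eqref{eq:level} failed for every $k$, the right-hand side would be smaller than $2R\sum_{d\geq1}d\,4^{-d}=\frac89R$, which is impossible.

\emph{Step 5: transport.} Take $k$ as in \eqref{eq:level}, $b'$ close to $b$, and $\varepsilon:=\|b-b'\|$. Let $f$ be $1$-Lipschitz. For $y\in P(b)$, let $F(y)$ be the mean of $f$ under the uniform measure on $P(b)\cap(y+V_k)$. Define $F'$ on $P(b')$ in the same way. For any $z\in y+V_k$, the slice through $y$ equals $z+(P(b-Bz)\cap V_k)$. Hence Step 3 gives, for $z\in y+V_k$ and $z'\in y'+V_k$,
\[
|F(y)-F'(y')|\leq\|z-z'\|+L_k(\varepsilon+\|z-z'\|).
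\]
If $y=y'$, we take $z=z'$. In any case, \eqref{eq:thin} and the Lipschitz continuity of $P$ allow us to take $\|z\|\leq H\tau_k$ and $\|z'\|\leq H(\tau_k+\varepsilon)$. The coupling \eqref{eq:coupling} satisfies $\mathbb P(Y\neq Y')\leq R\varepsilon+o(\varepsilon)$. By Fubini's theorem, $\E f(Y)=\E F(Y)$ and $\E f(Y')=\E F'(Y')$. Therefore
\begin{equation}\label{eq:transport}
\dW(\iota_{P(b)},\iota_{P(b')})\leq\big(L_k+2H\tau_kR\,(1+L_k)\big)\varepsilon+o(\varepsilon).
\end{equation}
Finally, \eqref{eq:level} implies $1+2H\tau_kR\leq(4(H+1))^{d_k}$. So $(1+L_k)(1+2H\tau_kR)\leq1+L$, which proves \eqref{eq:calm}.
\end{proof}

A nonzero cost vector can be included with no loss in the constant.

\begin{theorem}\label{thm:upper}
For every admissible $B\in\R^{p\times m}$ and every $c\in\R^m$,
\[
L_\iota(B,c)\leq\big(4(H(B,c)+1)\big)^m.
\]
In particular, $\iota$ is a Lipschitz Bayesian rule and $\Lambda_\iota(m,H)\leq(4(H+1))^m$.
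\end{theorem}

\begin{proof}
By Proposition~\ref{prop:upper} we may assume $c\neq0$. Write $S:=S_{B,c}$ and $H:=H(B,c)$. For each $b$ in the domain, some vertex $\lambda$ of $\{\lambda\geq0:B^\top\lambda=-c\}$ is dual optimal. The right-hand sides for which a given vertex is optimal form a closed convex set. After cutting a segment into finitely many pieces, it thus suffices to compare two right-hand sides $b,b'$ with a common dual optimal $\lambda$.

Let $J:=\{i:\lambda_i>0\}$ and $V:=\{y:a_i^\top y=0\ \forall i\in J\}$. Since $c\neq0$, we have $\dim V\leq m-1$. For $w\in\R^p$, let $w^\circ$ be obtained by replacing the entries indexed by $J$ with zeros. If $P_B(w)\cap V$ is nonempty, then it equals $P_B(w^\circ)\cap V$, which is $S(w^\circ)$ by complementary slackness. So $w\mapsto P_B(w)\cap V$ is $H$-Lipschitz on its domain. By Proposition~\ref{prop:upper}, the uniform measure on this set is $L'$-Lipschitz in $w$, where $1+L':=(4(H+1))^{m-1}$.

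Put $\varepsilon:=\|b-b'\|$, and choose $z\in S(b)$ and $z'\in S(b')$ with $\|z-z'\|\leq H\varepsilon$. Complementary slackness gives $S(b)=z+(P_B(b-Bz)\cap V)$, and likewise for $b'$ and $z'$. Therefore
\[
\dW(\iota_{S(b)},\iota_{S(b')})\leq H\varepsilon+L'(1+H)\varepsilon\leq(1+H)(1+L')\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:generic}
Suppose that any $m$ rows of $B$ are linearly independent. The rows that generate $U_1$ are dependent, so $V_1=\{0\}$. Moreover, $\tau_1R\leq m$ by \eqref{eq:slack} and \eqref{eq:euler}. Estimate \eqref{eq:transport}, which is valid for every $k$, then gives $L_\iota(B)\leq2mH(B)$. So exponential growth requires that the feasible sets can collapse to intermediate dimensions.
\end{remark}

\subsection{The general case of Bayesian rules}

We can now show that no other Bayesian rule improves on the neutral one in the worst case.

\begin{theorem}\label{thm:universal}
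Let $m\geq2$ and let $\beta$ be a Lipschitz Bayesian rule on $\R^m$. At least one of the following holds:
\begin{enumerate}
\item[(a)] $L_\beta(B,c)\geq L_\iota(B,c)$ and $\bar L_\beta(B,c)\geq\bar L_\iota(B,c)$ for every admissible $B$ and every $c$;
\item[(b)] $\bar\Lambda_\beta(m,32)=\infty$.
\end{enumerate}
Consequently, for every $H\geq32$, the neutral rule minimizes both $\Lambda_\beta(m,H)$ and $\bar\Lambda_\beta(m,H)$ over all Lipschitz Bayesian rules, and
\[
\Big(\frac{H-1}4\Big)^m\leq\min_\beta\bar\Lambda_\beta(m,H)\leq\min_\beta\Lambda_\beta(m,H)\leq\big(4(H+1)\big)^m.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:dichotomy}. If $\iota\in\Orb(\beta)$, then Lemma~\ref{lem:orbit} gives (a). If $\Orb(\beta)$ contains an extremal rule, then Lemmas~\ref{lem:orbit} and~\ref{lem:corner} give (b). In both cases, $\Lambda_\beta(m,H)\geq\Lambda_\iota(m,H)$ and $\bar\Lambda_\beta(m,H)\geq\bar\Lambda_\iota(m,H)$ for $H\geq32$. Theorems~\ref{thm:lower} and~\ref{thm:upper} complete the proof.
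\end{proof}

\begin{remark}
If a Bayesian rule is not Lipschitz, then $L_\beta(B)=\infty$ for some $B$, and $\Lambda_\beta(m,H)=\infty$ for all $H\geq H(B)$. So, for $m\geq2$, every Bayesian rule satisfies $\Lambda_\beta(m,H)\geq\Lambda_\iota(m,H)$ for all sufficiently large $H$. Also, replacing the maximum norm on $\R^m$ by the Euclidean norm changes $\|B\|$, $H(B,c)$ and $L_\beta(B,c)$ by factors of at most $\sqrt m$. The degree $m$ in $H$ is therefore the same for both norms.
\end{remark}

\section{Applications to bilevel programming}\label{sec:bilevel}

We return to Problem~\eqref{eq:leader} with a linear lower level. We first give an explicit constant, and then a single instance in each dimension that is bad for all positive continuous densities.

\subsection{An explicit constant for linear bilevel problems}

\begin{corollary}\label{cor:linear}
Assume that $D:=\{(x,y)\in\R^n\times\R^m:Ax+By\leq b\}$ is nonempty and bounded, and scale the data so that $\|B\|\leq1$. Let $X$ be the projection of $D$ on $\R^n$, and let $S(x):=\argmin_y\{c^\top y:Ax+By\leq b\}$. Then the neutral belief over $S$ is Lipschitz on $X$ for $\dW$, with constant
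\[
L:=\|A\|\,\big(4(H(B,c)+1)\big)^m.
\]
For the cost $\theta(x,y)=g^\top x+h^\top y$, it follows that $\Lip(\phi)\leq\|g\|_1+L\|h\|_1$.
\end{corollary}

\begin{proof}
The assumptions on $D$ make $B$ admissible, and $S(x)=S_{B,c}(b-Ax)$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Beliefs with a decision-dependent density}

In \cite{CFSS}, a belief may also be given by $d\beta_x\propto\varrho(x,\cdot)\,d\iota_{S(x)}$ for a positive function $\varrho$. Since $\varrho$ depends on $x$, such a belief need not come from a Bayesian rule. This extra freedom does not help.

\begin{corollary}\label{cor:density}
Let $K\geq1$, $X=Y=[0,1]^m$, $S(x):=C_m(x)\subset Y$ and $\theta(x,y):=y_m$. Then $S$ is $1$-Lipschitz, and the optimistic and pessimistic values are $0$ and $x_m$. For every belief over $S$ with a continuous density $\varrho:X\times Y\to(0,\infty)$,
\[
\Lip(\phi)\geq\tfrac12(K/2)^{m-1}.
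\]
The same bound holds with Euclidean norms on $X$ and $Y$, for which $S$ is $\sqrt2$-Lipschitz.
\end{corollary}

\begin{proof}
The minimum and the maximum of $y_m$ over $S(x)$ are attained at $0$ and $x_me_m$. Given $x,x'\in X$ and $y\in S(x)$, put $\delta_j:=|x_j-x'_j|$, $\delta_{m+1}:=0$ and
\[
y'_j:=\max\{0,\ y_j-\max(\delta_j,\delta_{j+1})\}.
\]
No coordinate has increased. In the $j$th packing constraint, either all the variables now vanish, or one of them has decreased by at least $\delta_j$. So $y'\in S(x')$, which gives both Lipschitz estimates for $S$.

For $x\in\R^m_+$ and small $\varepsilon>0$, we have $S(\varepsilon x)=\varepsilon C_m(x)$. On this set, $\varrho(\varepsilon x,\cdot)$ tends uniformly to $\varrho(0,0)>0$ as $\varepsilon\downarrow0$. Hence $\phi(\varepsilon x)/\varepsilon\to\phi_m(x)$. The points $\varepsilon(2,u)$ and $\varepsilon(1,u)$ are at distance $\varepsilon$ in both norms, so $\Lip(\phi)\geq|\phi_m(2,u)-\phi_m(1,u)|$ for every $u\in(0,\infty)^{m-1}$. Lemma~\ref{lem:chain} gives the bound.
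\end{proof}

The choice $K=4$ is the example of the introduction. The choice $m=2$ with $K\to\infty$ shows that $\Lip(\phi)$ admits no bound in terms of $m$, $\Lip(\theta)$, the diameter of $Y$ and the Lipschitz constant of $x\mapsto S(x)$. This is why $H(B,c)$ takes into account all perturbations of the right-hand side, including those that the leader cannot produce.

\section{Conclusion and open questions}\label{sec:conclusion}

For linear lower levels and $H\geq3$, the worst-case Lipschitz constant of the neutral belief is $H^m$, up to an absolute factor in the base. For $m\geq2$ and $H\geq32$, no Lipschitz Bayesian rule does better. A rule whose constant is polynomial in $m$ and $H$, such as the one in Remark~\ref{rem:steiner}, must therefore violate Bayes' formula in high dimension.

Three questions remain. For large $H$, our bounds place the base between about $H/4$ and about $4H$, and we do not know its exact value. The threshold $32$ has not been optimized, and it would be of interest to know for which smaller $H$ the neutral rule is still minimax optimal. Finally, Theorem~\ref{thm:upper} concerns $\dW$ only, and our argument does not give the same bound for Wasserstein distances of higher order.

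\end{document}
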